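# An Exact Condition for Non-Adaptive Consensus of Uncertain Lagrangian Systems Without Neighbors' Velocities Under Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one fixed non-adaptive protocol can bring any number of uncertain Lagrangian agents to consensus under all uniformly jointly connected directed graphs. The protocols considered are time-invariant, locally Lipschitz and possibly dynamic. They use only the agent's velocity, its in-degree and the weighted sum of relative positions. They have a stable rest state to which the controller returns, and they do not chatter. For an open set of inertia matrices, we prove that such a protocol exists for every compact subset if and only if the set satisfies a geometric condition, called the simplex condition. When only eigenvalue bounds $\underline m,\overline m$ are known and the agents have $p\ge2$ degrees of freedom, the problem is solvable for $\overline m/\underline m<(p+1)/(p-1)$ and unsolvable for $\overline m/\underline m>(p+1)/(p-1)$. Under the condition, an explicit nonlinear PID algorithm, tuned from known bounds on each agent's own dynamics, achieves global consensus despite unknown Lipschitz gravity and disturbances with integrable derivative. Without the condition, every protocol in the class fails on some periodic, jointly strongly connected network, from initial states arbitrarily near consensus. For $p\ge2$, the odd protocols in the class, including the linear ones, fail for every nonempty open set of inertias.

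## I. Introduction

Leaderless consensus asks a group of agents to agree on a common position through local interactions. Two features of the problem govern its difficulty. The first is the agent model: manipulators and vehicles obey Euler–Lagrange equations whose inertia matrices are coupled and uncertain. The second is the interaction graph, which in sensing networks is directed, time-varying and unknown to the agents. A fully distributed algorithm must therefore be tuned without knowing the graph or the number of agents.

The usual solutions are adaptive. Fixed directed graphs are treated in [2], [3], and uniformly jointly connected directed graphs in [4], [5]. Mei [1] gives fully distributed algorithms for both cases, with and without neighbors' velocities. For switching graphs without neighbors' velocities, each agent in [1] tracks a reference model based on the double-integrator protocol of Liu, Ji and Ren [6]. Tracking relies on parameter adaptation and on a time-varying robust term that tends to a relay.

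Fixed, model-independent controllers are simpler, but less is known about them. Ren [7] treats undirected graphs. Ye, Anderson and Yu [8] treat gravity-free agents on a fixed directed graph, with gains that depend on the network. Their tracking algorithm [9] allows switching, but it is semi-global and needs network information and a sufficiently long dwell time. On the negative side, Tegling, Bamieh and Sandberg [10] show that fixed-gain linear protocols with relative feedback can destabilize large networks of higher-order integrators. That obstruction does not apply here, because absolute velocity damping removes it for double integrators [6].

These results leave open whether the adaptive machinery of [1], [4], [5] is needed. We answer this question for the measurements used in [1, Section IV], leaving out the agent's absolute position. The contributions are the following.

1. **An exact condition.** For open sets of inertias, solvability on all compact subsets by the non-adaptive protocols of Definition 2.1 is equivalent to the simplex condition (Theorem 5.1). For eigenvalue bounds, the critical ratio is $(p+1)/(p-1)$ (Corollary 5.2).
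2. **A global algorithm.** Under the condition, a continuous, time-invariant algorithm without a regressor achieves global consensus on every uniformly jointly connected graph (Theorem 3.2). The agents share a simplex, and each chooses its gains from bounds on its own dynamics. Disturbances must have integrable derivative.
3. **An impossibility theorem.** Without the condition, no choice of gains, nonlinearities or controller order within the class succeeds on all networks. For $p\ge 2$, odd protocols in the class fail under arbitrarily small open uncertainty (Theorem 4.3).

Several tools come from earlier work. Shrinking convex sets serve as Lyapunov functions in [11], [12], and sets larger than the convex hull are used in [13], [14]. Controls built from $p+1$ vectors appear in simplex sliding mode control [15]. Representing one second-order agent by several first-order nodes follows [6], [1], and one-sided consensus inequalities are studied in [16].

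*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $s_+=\max\{s,0\}$, and $B_r$ is the closed ball of radius $r$ about the origin. The convex hull of $S$ is $\operatorname{conv}S$. The support function of a bounded set $K$ is $h_K(\nu)=\sup_{x\in K}\nu^Tx$. Sets of inertias consist of symmetric positive definite $p\times p$ matrices, and "open" refers to the space of symmetric matrices. Differential inequalities hold almost everywhere.

## II. Background

### A. Euler–Lagrange System

The agents are
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=\tau_i,\qquad i=1,\dots,n,\tag{1}$$
with $q_i\in\mathbb R^p$. Write $v_i=\dot q_i$. We make three assumptions.

- **(A1)** $M_i$ is continuously differentiable and symmetric, with $0<\underline m_iI_p\le M_i(q)\le\overline m_iI_p$. The matrix $C_i$ is locally Lipschitz, with $\|C_i(q,v)\|\le k_{Ci}\|v\|$.
- **(A2)** $\dot M_i=C_i+C_i^T$.
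- **(A3)** $g_i$ is globally Lipschitz with constant $k_{gi}$, and $d_i$ is absolutely continuous with $\int_0^\infty\|\dot d_i\|\,dt<\infty$.

The conditions on $M_i,C_i,g_i$ are standard for arms with revolute joints [17]. *Consensus* means that the solution exists for all $t\ge0$, with $q_i-q_j\to0$ and $v_i\to0$ for all $i,j$.

### B. Graph Theory

The weights $a_{ij}(t)\ge0$ are bounded and piecewise continuous, and $a_{ii}=0$. Agent $i$ senses agent $j$ when $a_{ij}>0$. It has access to
$$y_i=\sum_j a_{ij}(t)(q_j-q_i),\qquad \ell_i=\sum_j a_{ij}(t).$$

The graph is *uniformly jointly connected* if there are $T,a_*>0$ such that, for every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge a_*$ contain a directed spanning tree. It is *uniformly jointly strongly connected* if these edges form a strongly connected graph. No dwell time is required, and the switching graphs of [1] are included.

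### C. Non-Adaptive Protocols

A *protocol* is a rule
$$\dot\eta_i=F(\eta_i,v_i,y_i,\ell_i),\qquad \tau_i=H(\eta_i,v_i,y_i,\ell_i),\tag{2}$$
where $F,H$ are locally Lipschitz and $\eta_i$ has any finite dimension, possibly zero. It is *odd* if $F$ and $H$ are odd in $(\eta_i,v_i,y_i)$.

Consider one agent $M\ddot q=\tau$ with constant inertia and state $X=(q,v,\eta)$. Write $[z]=(z,0,0)$. The agent is *isolated* if $y=0$ and $\ell=0$. It *follows* a signal $z(t)$ if $y=z(t)-q$ and $\ell=1$.

**Definition 2.1.** A protocol is *non-adaptive on a set* $\mathcal M$ of inertias if the following hold.

- **(P1)** For each $M\in\mathcal M$, the state $[0]$ is a Lyapunov stable equilibrium of an isolated agent.
- **(P2)** There is $r_0>0$ such that, for each $M\in\mathcal M$, the state $[0]$ is an asymptotically stable equilibrium of an agent following $z\equiv0$, and it attracts all $X$ with $\|X\|\le r_0$.
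- **(P3)** For any constant $y$, let $\dot\eta^0=F(\eta^0,0,y,1)$ with $\eta^0(0)=0$, and let $\tau^0=H(\eta^0,0,y,1)$. Every time in the interval of existence has a right neighborhood on which each component of $\tau^0$ is either nonnegative or nonpositive.

Conditions (P1) and (P2) concern only networks of one or two agents. By translation invariance they hold at every $[z]$. Condition (P2) excludes adaptation, since the controller state must return to its rest value, whereas an estimate of $M$ or a learned gain does not. Condition (P3) says that the torque does not chatter while the agent is held still. It is automatic for memoryless protocols and for real analytic ones.

### D. The Simplex Condition

**Definition 2.2.** A nonempty set $\mathcal M$ of inertias satisfies the *simplex condition* if there are vectors $\nu_0,\dots,\nu_p$ and $f_0,\dots,f_p$ in $\mathbb R^p$ with $0\in\operatorname{conv}\{\nu_0,\dots,\nu_p\}$ and
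$$\nu_k^TM^{-1}f_l<0\qquad\text{for all }k\ne l\text{ and all }M\in\mathcal M.\tag{3}$$

By (3), no proper subfamily of the $\nu_k$ has $0$ in its convex hull. Hence all coefficients of the vanishing combination are positive, and by Carathéodory's theorem the $\nu_k$ span $\mathbb R^p$. In particular, $\max_k\nu_k^Tx>0$ for $x\ne0$.

Thus the $\nu_k$ are the outer normals of a simplex. Condition (3) says that the torque $f_l$ accelerates the agent away from every facet except the $l$th, whatever its inertia.

**Lemma 2.3.** Let $\nu,f$ be unit vectors.

1. Let $\rho>0$. If $\nu^T(B+\rho\Sigma)f\le0$ for all symmetric $\Sigma$ with $\|\Sigma\|<1$, then $\nu^TBf\le-\rho$.
2. Let $\mathcal U$ be open and $M_0\in\mathcal U$. There is $\rho>0$, depending only on $\mathcal U$ and $M_0$, such that if $\nu^TM^{-1}f\le0$ for all $M\in\mathcal U$, then $\nu^TM_0^{-1}f\le-\rho\|M_0^{-1}\|$.

*Proof:* Some symmetric orthogonal matrix $\Sigma_0$, either a reflection or the identity, maps $f$ to $\nu$. Taking $\Sigma=s\Sigma_0$ with $s\uparrow1$ proves 1). The inverses of the matrices in $\mathcal U$ contain a ball about $M_0^{-1}$, so 2) follows from 1). ∎

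Since $M_0$ is arbitrary, a weak inequality $\nu^TM^{-1}f\le0$ that holds throughout an open set is strict there.

## III. Consensus Algorithm Design

The agents share vectors $\nu_0,\dots,\nu_p$ with
$$\sum_k\nu_k=0,\qquad\|\nu_k\|\le1.\tag{4}$$
Agent $i$ has vectors $f_{i0},\dots,f_{ip}$ and a number $\delta_i>0$ such that, for all $x,q$ and $k\neq l$,
$$\max_{k'}\nu_{k'}^Tx\ge2\delta_i\|x\|,\qquad\|M_i(q)^{-1}f_{il}\|\le1,\qquad \nu_k^TM_i(q)^{-1}f_{il}\le-2\delta_i.\tag{5}$$
Note that $\delta_i\le1/2$. If all $M_i(q)$ lie in a compact set satisfying the simplex condition, positive rescaling of the vectors in (3) gives (4) and (5). Lemma 3.1 and Theorem 3.2 also allow $f_{il}$ to be a locally Lipschitz function of $q_i$.

Define
$$\phi_{il}(x)=(\nu_l^Tx-\delta_i\|x\|)_+,\qquad\Phi_i(x)=\sum_{l=0}^p\phi_{il}(x)f_{il}.$$
The control algorithm is
$$\tau_i=u_i+\eta_i,\qquad\dot\eta_i=u_i,\qquad u_i=s_i\Phi_i(y_i)+\beta_i(1+\|v_i\|)\Phi_i(-v_i),\tag{6}$$
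where $s_i=\alpha_i/(1+\ell_i+\|y_i\|)$. The gains satisfy
$$0<\alpha_i\le\frac{\delta_i}2,\qquad\beta_i\ge\frac{18\gamma_i}{\delta_i^3},\qquad\text{where }\gamma_i=\frac{\max\{\overline m_i+k_{gi},\,k_{Ci}\}}{\underline m_i}\ge1.\tag{7}$$

The map $\Phi_i$ enters the analysis through the following inequality.

**Lemma 3.1.** For all $k$, $q$, $x$ and all vectors $e$ with $\|e\|\le1$,
$$(\nu_k+\delta_ie)^TM_i(q)^{-1}\Phi_i(x)\le2\phi_{ik}(x)-\delta_i^2\|x\|.$$

*Proof:* By (5), the number $(\nu_k+\delta_ie)^TM_i^{-1}f_{il}$ is at most $-\delta_i$ for $l\ne k$, and at most $1+\delta_i$ for $l=k$. So the left side is at most $(1+2\delta_i)\phi_{ik}(x)-\delta_i\sum_l\phi_{il}(x)$. The first inequality in (5) gives $\sum_l\phi_{il}(x)\ge\delta_i\|x\|$. ∎

For the analysis only, set $\lambda_i=\delta_i/(8\gamma_i)$ and introduce the auxiliary variables
$$\chi_i=\eta_i-M_iv_i-g_i-d_i,\qquad\xi_i=\|\chi_i\|/\underline m_i,$$
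$$\psi_{ik}=\nu_k^Tv_i+\delta_i\|v_i\|,\qquad V_i=\max_k\psi_{ik}+4\xi_i.$$

**Theorem 3.2.** Suppose that (A1)–(A3), (4), (5) and (7) hold, and apply (6) to (1).

1. If the graph is uniformly jointly connected, then for every $n$ and every initial state there is $q_\infty$ such that $q_i\to q_\infty$, $v_i\to0$ and $\chi_i\to0$ for all $i$. For constant disturbances the convergence is exponential, at a rate that may depend on the network and the initial state.
2. If the disturbances are constant and $V_i(0)\le3\delta_i$ for all $i$, then for every graph, connected or not,
$$\nu_k^Tq_i(t)\le\max_j\big[\nu_k^Tq_j(0)+\lambda_jV_j(0)\big]\qquad\text{for all }i,\ k,\ t\ge0.$$

*Proof:* We drop the index $i$ when only one agent is involved. Put $\omega=\|v\|+\|v\|^2$ and $\mu(t)=\max_i\|\dot d_i\|/\underline m_i$. The function $\mu$ is integrable. From (1), (6) and (A2),
$$M\dot v=u+\chi+Mv-Cv,\qquad\dot\chi=-\chi-Mv-C^Tv-\tfrac{d}{dt}g(q)-\dot d.$$
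Hence
$$\|\dot v-M^{-1}u\|\le\xi+\gamma\omega,\qquad\dot\xi\le-\xi+\gamma\omega+\mu.\tag{8}$$

Almost everywhere $\dot\psi_k=(\nu_k+\delta e)^T\dot v$, where $e=v/\|v\|$ if $v\ne0$ and $e=0$ otherwise. Also $\phi_k(-v)=(-\psi_k)_+$. Lemma 3.1 and (8) give
$$\dot\psi_k\le s\big[2\phi_k(y)-\delta^2\|y\|\big]+2\beta(1+\|v\|)(-\psi_k)_+-(\beta\delta^2-2\gamma)\omega+2\xi.\tag{9}$$

*Step 1: The velocities become small.* We have $3\delta\|v\|\le\max_k\psi_k\le2\|v\|$. A maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of any function attaining it. For a maximizing $k$, the term $(-\psi_k)_+$ vanishes. Since $s\|y\|\le\alpha$ and $\beta\delta^2\ge6\gamma+1$, (8) and (9) yield
$$\dot V\le2\alpha-\|v\|-2\xi+4\mu\le\delta-\tfrac12V+4\mu.$$
So $v$ and $\chi$ are bounded, the solution is global, and $\limsup V\le2\delta$. There is therefore a time $t_1$ after which $V_i\le3\delta_i$, and hence $\|v_i\|\le1$, for every $i$. Under the hypotheses of 2), we can take $t_1=0$. From now on $t\ge t_1$, so $\|v\|\le\omega\le2\|v\|$.

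*Step 2: A consensus inequality for each facet.* Fix $k$ and define
$$Q=\nu_k^Tq,\qquad P=Q+4\lambda\xi,\qquad Z=P+\lambda\psi_k.$$
We have $\dot Q=\psi_k-\delta\|v\|$. Using (8), $8\lambda\gamma=\delta$ and $4\lambda\le1$, we get
$$\dot Q\le\frac{Z-Q}{\lambda},\qquad\dot P\le\psi_k-4\lambda\xi+\mu=\frac{Z-P}\lambda+(Q-P)+\mu.\tag{10}$$

Let $\theta=2$ if $\nu_k^Ty\ge0$, and $\theta=\delta^2$ otherwise. Then $2\phi_k(y)-\delta^2\|y\|\le\theta\nu_k^Ty$. With $\sigma=\lambda s\theta$, (9) and (10) give
$$\dot Z\le\sigma\nu_k^Ty+4\beta(P-Z)_++\mu+\big[\psi_k-2\lambda\xi-\lambda(\beta\delta^2-2\gamma)\|v\|\big].$$
By (7), $\lambda(\beta\delta^2-2\gamma)\ge2+\lambda$. Since $\psi_k\le2\|v\|$, the bracket is at most
$$-2\lambda\xi-\lambda\|v\|\le\tfrac12(Q-Z).$$
Moreover, $\nu_k^Ty_i=\sum_ja_{ij}(Q_j-Z_i)+\ell_i(Z_i-Q_i)$. Therefore
$$\dot Z_i\le\sigma_i\sum_ja_{ij}(Q_j-Z_i)+\big(\tfrac12-\sigma_i\ell_i\big)(Q_i-Z_i)+4\beta_i(P_i-Z_i)_++\mu,\tag{11}$$
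where $\sigma_i\ell_i\le2\lambda_i\alpha_i\le1/4$.

Let $R(t)=\int_t^\infty\mu$, and list the functions $Q_i+R$, $P_i+R$, $Z_i+R$ as $x_1,\dots,x_{3n}$. By (10) and (11),
$$\dot x_b\le\sum_cw_{bc}(t)(x_c-x_b),\tag{12}$$
with measurable weights $w_{bc}\ge0$ whose row sums are bounded by a constant $\Lambda$ independent of $k$. Hence $W_k=\max_bx_b$ is nonincreasing.

Since $Q_j$, $P_j$ and $Z_j$ are at most $Q_j+\lambda_jV_j$, this proves 2). In general, $\nu_k^Tq_i(t)\le W_k(t_1)$ for every $k$, so the positions are bounded. It follows that each $\sigma_i$ is bounded below by a positive constant.

*Step 3: The simplex shrinks.* Fix $t\ge t_1$ and let $T'=3n^2T$. Divide $[t,t+T']$ into $3n^2$ windows of length $T$. Some agent $i_0$ is the root of a spanning tree in at least $3n$ of these windows. This agent does not depend on $k$.

In (12), the edges $Q_i\to Z_i$, $Z_i\to Q_i$ and $Z_i\to P_i$ have weights bounded below by a positive constant, and $Q_j\to Z_i$ has weight $\sigma_ia_{ij}$. So there is $w_*\in(0,1]$, independent of $t$ and $k$, with the following property. In each window rooted at $i_0$, every node can be reached from the node $b_0$ of $Q_{i_0}$ along edges whose weights have integral at least $w_*$.

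For $t'\ge t$, put $z_b(t')=e^{\Lambda(t'-t)}\big(W_k(t)-x_b(t')\big)\ge0$. By (12),
$$\dot z_b\ge\sum_cw_{bc}z_c\ge0.$$
We claim that after $m$ windows rooted at $i_0$, at least $\min\{m+1,3n\}$ nodes satisfy $z_b\ge w_*^mz_{b_0}(t)$. The set of such nodes contains $b_0$. Unless it contains all nodes, the next rooted window has an edge of integral at least $w_*$ leaving it. This proves the claim by induction.

With $\varrho=w_*^{3n}e^{-\Lambda T'}$, we obtain
$$W_k(t+T')\le(1-\varrho)W_k(t)+\varrho\big(\nu_k^Tq_{i_0}(t)+R(t)\big).$$
Sum over $k$ and use (4). The function $D=\sum_kW_k$ satisfies
$$D(t+T')\le(1-\varrho)D(t)+\varrho(p+1)R(t).\tag{13}$$
Each $W_k-\nu_k^Tq_i$ is nonnegative, and these numbers sum to $D$. Summing $Z_i\le W_k$ over $k$ gives a second bound:
$$0\le W_k-\nu_k^Tq_i\le D,\qquad(p+1)\lambda_i\big(4\xi_i+\delta_i\|v_i\|\big)\le D.\tag{14}$$

The function $D$ is nonnegative and nonincreasing, and $R\to0$. So (13) gives $D\to0$, exponentially if $R\equiv0$. By (14), the same holds for $v_i$ and $\chi_i$. Each $W_k$ is monotone and bounded, so $\nu_k^Tq_i$ has a limit independent of $i$. Since the $\nu_k$ span $\mathbb R^p$, the positions have a common limit. They approach it exponentially when the velocities decay exponentially. ∎

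**Lemma 3.3.** Suppose that constant vectors $f_l$ and one choice of $\delta,\alpha,\beta$ satisfy (4), (5) and (7) for all inertias in a compact set $\mathcal M$. Then (6) is non-adaptive on $\mathcal M$.

*Proof:* The algorithm has the form (2). Apply the proof above to one isolated agent, and to an agent following a neighbor that stays at $[0]$. For small initial states, $t_1=0$ and every $|W_k(0)|$ is small. Monotonicity of the $W_k$, together with (5) and (14), gives Lyapunov stability. Theorem 3.2 gives global attraction in (P2). In (P3), $u$ is constant and $\tau^0=(1+t)u$. ∎

**Remark 3.4.** Agents that start at rest with gravity and constant disturbances balanced never leave the smallest simplex with normals $\nu_k$ containing their initial positions. This bound is independent of $n$ and of the graph. Compared with [1], algorithm (6) uses no regressor, parameter estimate or explicit function of time. In exchange, it needs (5) and known bounds on the dynamics, and it does not claim to reject arbitrary bounded disturbances.

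## IV. Necessity of the Simplex Condition

Throughout this section, $\mathcal U$ is a nonempty open set of inertias, $M_0\in\mathcal U$ is fixed, and the protocol is non-adaptive on $\mathcal U$. All agents have the form $M\ddot q=\tau$ with constant $M\in\mathcal U$. We consider two cases:

- **(F1)** $\mathcal U$ does not satisfy the simplex condition.
- **(F2)** $p\ge2$ and the protocol is odd.

An agent leaving rest must choose a torque direction before it can observe its inertia. We show that in either case this forces small excursions out of a suitable convex set. A switching network can then record these excursions and use them to rebuild the set forever.

### A. The First Motion of an Agent

For $\|y\|\le r_0$, let $x_M(t,y)$ be the position of an agent of inertia $M$ that starts at $[0]$ and follows the constant point $y$. By (P2), it is defined for all $t\ge 0$ and tends to $y$.

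**Lemma 4.1.** For $0<\|y\|\le r_0$, there are a unit vector $f(y)$, times $t_m$ and positive numbers $\pi_m\to0$, all independent of $M$, such that
$$x_M(t_m,y)/\pi_m\to M^{-1}f(y)\qquad\text{for every }M\in\mathcal U.$$

*Proof:* Take $\eta^0,\tau^0$ from (P3). Let $[0,t_0)$ be the largest initial interval, possibly empty, on which $\tau^0$ exists and vanishes. On it, $(0,0,\eta^0)$ is the closed-loop solution for every $M$. The closed-loop solution is global and its position tends to $y\neq0$. So $t_0$ is finite and $\eta^0$ extends beyond $t_0$.

Put
$$\Pi(t)=\int_{t_0}^t(t-t')\tau^0(t')\,dt'.$$
By (P3), each component of $\tau^0$ has one sign just after $t_0$. Hence, for small $t-t_0>0$,
$$\Pi(t)\ne0,\qquad\int_{t_0}^t\|\dot\Pi\|\le\sqrt p\,\|\Pi(t)\|.\tag{15}$$

Fix $M$, write $x=x_M(\cdot,y)$, and let $A(t)=\int_{t_0}^t\|\dot x\|$. Below, $c$ denotes constants that may depend on $M$ and $y$. We have $\|x\|\le A$, and Gronwall's inequality gives $\|\eta-\eta^0\|\le cA$. Thus $\|M\ddot x-\tau^0\|\le c(\|\dot x\|+A)$, and integration gives
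$$\|M\dot x-\dot\Pi\|\le cA.$$
Integrating again and using (15), we get $A\le c\|\Pi\|+c(t-t_0)A$ and $\|Mx-\Pi\|\le c(t-t_0)A$. So for small $t-t_0$,
$$\|Mx(t)-\Pi(t)\|\le c(t-t_0)\|\Pi(t)\|.$$
Choose $t_m\downarrow t_0$ along which $\Pi/\|\Pi\|$ converges. Call the limit $f(y)$, and set $\pi_m=\|\Pi(t_m)\|$. ∎

### B. A Configuration That Reproduces Itself

**Lemma 4.2.** Assume (F1) or (F2), and let $0<r\le r_0/4$. There are $w\in B_r$ and finitely many $M_j\in\mathcal U$, $o_j,b_j\in B_{2r}$ and $t_j\ge0$, $j=1,\dots,J$, such that the points
$$c_j=o_j+x_{M_j}(t_j,b_j-o_j)$$
lie in $B_{3r}$, and all $o_j,b_j$ lie in the interior of $\operatorname{conv}\{c_1-w,\dots,c_J-w\}$.

*Proof:* For a compact convex set $K\subset B_{2r}$, let $E(K)$ consist of all points $o+x_M(t,b-o)$ with
$$o,b\in K,\qquad M\in\mathcal U,\qquad t\ge0,\qquad\|x_M(t,b-o)\|\le r.$$
Then $K\subset E(K)\subset B_{3r}$. The directions in which no excursion occurs form the compact set
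$$G(K)=\{\nu:\|\nu\|=1,\ h_{E(K)}(\nu)=h_K(\nu)\}.$$
Since $E(K+K')\supset E(K)+K'$, we have
$$G(K+K')\subset G(K).\tag{16}$$
Suppose that $\nu\in G(K)$, that $o$ maximizes $\nu^Tx$ over $K$, and that $o+y\in K$ with $y\ne0$. Then Lemma 4.1 gives
$$\nu^TM^{-1}f(y)\le0\qquad\text{for all }M\in\mathcal U.\tag{17}$$

Let $G_0=G(B_r)$, and take $\rho$ from part 2) of Lemma 2.3. Let $S\subset G_0$ be finite and nonempty, with $0\notin\operatorname{conv}S$. Some $y$ satisfies $\nu^Ty<0$ for all $\nu\in S$. After shortening $y$, all the points $r\nu+y$ with $\nu\in S$ lie in $B_r$. So (17) holds on $S$ with one common $y$, and Lemma 2.3 yields
$$0\notin\operatorname{conv}S\ \Longrightarrow\ \operatorname{dist}(0,\operatorname{conv}S)\ge\rho.\tag{18}$$

We next choose nonzero vectors $y_1,\dots,y_N$ of total length at most $r$, possibly with $N=0$, such that the sum of a ball and segments
$$K=B_r+\operatorname{conv}\{0,y_1\}+\dots+\operatorname{conv}\{0,y_N\}$$
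satisfies $0\notin\operatorname{conv}G(K)$. By (16), $G(K)$ is contained in $G_0$ and in each $G(\operatorname{conv}\{0,y_m\})$.

*Case (F1).* Call $S\subset G_0$ a *circuit* if it is minimal subject to $0\in\operatorname{conv}S$. By Carathéodory's theorem, a circuit has at most $p+1$ elements.

Suppose that $\{\nu_0,\dots,\nu_p\}$ is a circuit with $p+1$ elements. Apply the argument preceding (18) to the subset omitting $\nu_l$. It gives a unit vector $f_l$ with $\nu_k^TM^{-1}f_l\le0$ for all $k\ne l$ and $M\in\mathcal U$. By Lemma 2.3 these inequalities are strict, which contradicts (F1). So every circuit has at most $p$ elements. Being linearly dependent, it spans a proper subspace.

Only finitely many such subspaces occur. To see this, partition the unit sphere into finitely many cells of diameter less than $\rho$. Let $S,S'$ be circuits that meet the same cells. Given $\nu'\in S'$, take $\nu\in S$ in its cell. The convex hull of $(S\setminus\{\nu\})\cup\{\nu'\}$ is at distance less than $\rho$ from $0$, so it contains $0$ by (18). Minimality of $S$ forces a positive coefficient on $\nu'$. Hence $\nu'\in\operatorname{span}S$, and by symmetry the two spans agree.

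Choose one $y_m$ orthogonal to each of these subspaces. If $0\in\operatorname{conv}G(K)$, then $G(K)$ contains a circuit $S$, which is orthogonal to some $y_m$. Apply (17) to the segment $\operatorname{conv}\{0,y_m\}$ with $o=0$. With Lemma 2.3, this gives $\nu^TM_0^{-1}f(y_m)<0$ for all $\nu\in S$, contradicting $0\in\operatorname{conv}S$.

*Case (F2).* Here $x_M(t,-y)=-x_M(t,y)$. So $G_0=-G_0$, and we may take $f(-y)=-f(y)$. For distinct $\nu,\nu'\in G_0$, applying (18) to $\{\nu,-\nu'\}$ gives $\|\nu-\nu'\|\ge2\rho$. Thus $G_0$ is finite.

Since $p\ge2$, we can choose one $y_m$ orthogonal to each $\nu\in G_0$. Both endpoints of that segment maximize $\nu^Tx$ over it. If $\nu\in G(K)$, then (17) and Lemma 2.3 make both $\nu^TM_0^{-1}f(y_m)$ and $\nu^TM_0^{-1}f(-y_m)$ negative. This is impossible, so $G(K)$ is empty.

*Conclusion.* In both cases there is a unit vector $e$ with $\nu^Te<0$ on $G(K)$. The function $h_{E(K)}-h_K$ is continuous and nonnegative, and it is positive on the compact hemisphere $\nu^Te\ge0$. So a small positive multiple $w\in B_r$ of $e$ satisfies
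$$h_K(\nu)+\nu^Tw<h_{E(K)}(\nu)\qquad\text{for all unit }\nu.$$
By compactness of the sphere, the inequality remains true when $E(K)$ is replaced by a suitable finite subset $\{c_1,\dots,c_J\}$. Hence $K+w$ lies in the interior of the convex hull of that subset. ∎

### C. The Switching Network

**Theorem 4.3.** Let a protocol be non-adaptive on a nonempty open set $\mathcal U$, and assume (F1) or (F2). For every $\epsilon>0$, there are finitely many agents $M_i\ddot q_i=\tau_i$ with constant $M_i\in\mathcal U$, a periodic and uniformly jointly strongly connected graph, and initial states with $\|X_i(0)\|\le\epsilon$, such that
$$\inf_{t\ge0}\ \max_{i,j}\|q_i(t)-q_j(t)\|>0.$$
The graph has a positive dwell time, its nonzero weights lie in an interval $[\underline a,1]$ with $\underline a>0$, and $\ell_i(t)\in\{0,1\}$.

*Proof:* Apply Lemma 4.2 with $r=\min\{\epsilon,r_0\}/6$.

*Step 1: Tolerances.* By (P1), choose $r=\varepsilon_0\ge\varepsilon_1\ge\varepsilon_2\ge\varepsilon_3>0$ so that, for $m=0,1,2$, an isolated agent of inertia $M_0$ starting within $\varepsilon_{m+1}$ of a state $[z]$ stays within $\varepsilon_m$ of it.

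In doing so, take $\varepsilon_1$ small enough that any points $z_1,\dots,z_J$ with $\|z_m-(c_m-w)\|\le\varepsilon_1$ have two properties. First, their diameter is bounded below by a positive constant. Second, each $z\in\{o_j,b_j:1\le j\le J\}$ has a representation
$$z=\sum_m\theta_mz_m,\qquad\sum_m\theta_m=1,\qquad\theta_m\ge\underline a>0,\tag{19}$$
with $\theta$ depending smoothly on $z_1,\dots,z_J$. To obtain (19), note that an interior point of a convex hull has a representation with all coefficients positive. The linear equations for $\theta$ have full row rank, so the solution nearest to this representation varies smoothly.

By (P2), attraction is uniform on the compact ball of radius $r_0$. So for each $\varepsilon>0$ there is $\mathcal T(\varepsilon)>0$ with the following property. An agent with inertia among $M_0,\dots,M_J$ that starts within $r_0$ of $[z]$ and follows the constant $z$ is within $\varepsilon$ of $[z]$ from time $\mathcal T(\varepsilon)$ on.

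Put $T_1=\mathcal T(\varepsilon_3/2)$. By continuous dependence on inputs and initial states, we can choose first $\varepsilon_4>0$, and then $\varepsilon_5\in(0,r]$ and an integer $L$, so that the following hold with $\Delta=T_1/L$.

- **(a)** Suppose an agent of inertia $M_0$ starts within $r_0$ of $[c_j]$ and follows, for time $T_1$, a piecewise continuous signal that stays within $\varepsilon_4$ of $c_j$. Then it ends within $\varepsilon_3$ of $[c_j]$.
- **(b)** Suppose an agent of inertia $M_j$ starts within $\varepsilon_5$ of $[o_j]$ and follows $b_j$. Then its position is within $\varepsilon_4$ of $c_j$ throughout $[t_j,t_j+\Delta]$.

Set $T_2=\mathcal T(\varepsilon_5)+\max_jt_j$ and $T_3=T_2+T_1+\mathcal T(\varepsilon_5)$.

*Step 2: One round.* The network has $J$ *anchors* and $J$ *recorders*, all of inertia $M_0$. It also has *probes* $(j,l)$ of inertia $M_j$, for $1\le j\le J$ and $0\le l<L$. Let $\Omega$ be the compact convex set of network states in which

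- anchor $j$ is within $\varepsilon_2$ of $[c_j-w]$;
- recorder $j$ is within $\varepsilon_1$ of $[c_j-2w]$;
- probe $(j,l)$ is within $\varepsilon_5$ of $[b_j-w]$.

For an initial state in $\Omega$, define the graph on $[0,T_3)$ as follows.

The anchors are isolated. So anchor $j$ stays within $\varepsilon_1$ of $[c_j-w]$.

Each probe senses all anchors, with the weights (19) evaluated at the anchors' current positions. It therefore follows a constant point exactly. For probe $(j,l)$, this point is $o_j$ until time $T_2+l\Delta-t_j$, and $b_j$ afterwards. The probe starts within $6r\le r_0$ of $[o_j]$, so at the switch it is within $\varepsilon_5$ of $[o_j]$. By (b), its position is within $\varepsilon_4$ of $c_j$ during the slot
$$[T_2+l\Delta,\ T_2+(l+1)\Delta).$$
At the switch it is also within $5r$ of $[b_j]$, so at time $T_3$ it is within $\varepsilon_5$ of $[b_j]$.

Recorder $j$ senses probe $(j,l)$ with weight one during slot $l$, and is isolated outside the slots. At time $T_2$ it is within $\varepsilon_0$ of $[c_j-2w]$, and hence within $3r$ of $[c_j]$. By (a), it is within $\varepsilon_3$ of $[c_j]$ at time $T_2+T_1$. It is therefore within $\varepsilon_2$ of $[c_j]$ at time $T_3$.

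*Step 3: Repetition.* At time $T_3$, exchange the names of anchor $j$ and recorder $j$ for each $j$, and translate all positions by $-w$. By Step 2, the resulting state lies in $\Omega$. This defines a continuous map $\Omega\to\Omega$, which has a fixed point by Brouwer's theorem.

Start at the fixed point, and regard the weights of its round as functions of time. Repeat these weights indefinitely, exchanging anchors and recorders after each round. The graph has period $2T_3$ and finitely many switches per period. Since the protocol is translation invariant, each round reproduces the previous one, translated by $w$ and with the two groups exchanged.

In each period, every probe senses all members of both groups, and the $j$th member of each group senses every probe $(j,l)$. So the graph is uniformly jointly strongly connected. The initial states have norm at most $6r\le\epsilon$. At all times, the diameter of the current anchors is bounded below by the constant of Step 1. ∎

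**Remark 4.4.** The counterexample has no Coriolis terms, gravity or disturbances, and its graph satisfies the assumptions of [1]. Its size and period depend on the protocol and on $\epsilon$, so the theorem does not conflict with designs that use network information. Increasing the damping can make the excursions smaller, but the proof needs only that they occur.

## V. The Exact Condition and Examples

### A. General Uncertainty Sets

**Theorem 5.1.** For a nonempty open set $\mathcal U$ of inertias, the following are equivalent.

1. $\mathcal U$ satisfies the simplex condition.
2. For every compact $\mathcal M\subset\mathcal U$ and all bounds $k_C,k_g$, some protocol that is non-adaptive on $\mathcal M$ achieves consensus from all initial states, under every uniformly jointly connected graph, for any number of agents satisfying (A1)–(A3) with these bounds and with $M_i(q)\in\mathcal M$.
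3. For every compact $\mathcal M\subset\mathcal U$, there are $\epsilon>0$ and a protocol that is non-adaptive on $\mathcal M$ and achieves consensus whenever $\max_i\|X_i(0)\|\le\epsilon$, under every periodic, uniformly jointly strongly connected graph, for any number of agents $M_i\ddot q_i=\tau_i$ with constant $M_i\in\mathcal M$.

*Proof:* Theorem 3.2 and Lemma 3.3 show that 1) implies 2). Statement 3) follows from 2) as a special case.

Assume 3). Write $\mathcal U$ as an increasing union of nonempty open sets $\mathcal U_m$ whose closures are compact subsets of $\mathcal U$. By Theorem 4.3, each $\mathcal U_m$ satisfies the simplex condition. Normalize the corresponding vectors to unit length and pass to a convergent subsequence. The limits satisfy $0\in\operatorname{conv}\{\nu_0,\dots,\nu_p\}$, and $\nu_k^TM^{-1}f_l\le0$ for all $k\ne l$ and $M\in\mathcal U$. By Lemma 2.3 these inequalities are strict, which is 1). ∎

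### B. Inertias Known Through Eigenvalue Bounds

**Corollary 5.2.** Let $p\ge2$. Consider all agents satisfying (A1)–(A3) with given bounds $k_C,k_g$ and with $\underline mI_p\le M_i(q)\le\overline mI_p$. Put $\kappa=\overline m/\underline m$. Non-adaptive refers here to this set of inertias.

1. If $\kappa<(p+1)/(p-1)$, one non-adaptive protocol achieves global consensus for every $n$ and every uniformly jointly connected graph.
2. If $\kappa>(p+1)/(p-1)$, every non-adaptive protocol fails as in Theorem 4.3.
3. If $\kappa>1$, every odd non-adaptive protocol fails as in Theorem 4.3.

*Proof:* For $\kappa>1$, let $\mathcal U=\{M:\underline mI_p<M<\overline mI_p\}$. Its inverses are exactly the matrices $b(I_p+\rho\Sigma)$ with $\Sigma$ symmetric and $\|\Sigma\|<1$, where
$$b=\frac12\Big(\frac1{\underline m}+\frac1{\overline m}\Big),\qquad\rho=\frac{\kappa-1}{\kappa+1}.$$
We claim that $\mathcal U$ satisfies the simplex condition if and only if $\rho\le1/p$, that is, $\kappa\le(p+1)/(p-1)$.

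If $\rho\le1/p$, let $f_k=\nu_k$ be the unit normals of a regular simplex. Then $\nu_k^T\nu_l=-1/p$ for $k\neq l$, so $\nu_k^TM^{-1}f_l<b(\rho-1/p)\le0$.

Conversely, let unit vectors satisfy (3), with $\sum_k\theta_k\nu_k=0$ a convex combination. Relabel so that $\theta_0\le1/(p+1)$. Lemma 2.3 gives $\nu_k^Tf_0\le-\rho$ for $k\ge1$. Hence
$$0=\sum_k\theta_k\nu_k^Tf_0\le\theta_0-(1-\theta_0)\rho,$$
and so $\rho\le1/p$. This proves the claim.

For 1), widen the eigenvalue interval slightly and apply Theorem 5.1. Parts 2) and 3) are cases (F1) and (F2) of Theorem 4.3. ∎

The critical ratio is $3$ for two degrees of freedom and $2$ for three. For $p=1$ there is no restriction, because $\nu_0=f_0=-1$ and $\nu_1=f_1=1$ satisfy (3) for all masses.

### C. Structured Inertias and Nominal Models

Structured inertias may be arbitrarily ill-conditioned. Suppose that $\mathcal M$ is compact and that some invertible $\Gamma$ makes $\Gamma^TM\Gamma=\operatorname{diag}(m_1,\dots,m_p)$ for all $M\in\mathcal M$. Let $e_k$ be the coordinate vectors and $\mathbf 1$ their sum. Take
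$$\nu_0=f_0=-\Gamma^{-T}\mathbf 1,\qquad\nu_k=\Gamma^{-T}e_k,\qquad f_k=\Gamma^{-T}(e_k-\varepsilon\mathbf 1)\quad(k\ge1).$$
The products in (3) have the forms $-1/m_k$, $-\varepsilon/m_k$ and $-1/m_l+\varepsilon\sum_k1/m_k$. For small $\varepsilon>0$ they are negative on $\mathcal M$, so (3) also holds on a neighborhood of $\mathcal M$.

A planar two-link arm, as simulated in [1], has inertia $M_a+M_b\cos\vartheta$, where $\vartheta$ is the elbow angle and $M_a$ is positive definite. The matrices $M_a$ and $M_b$ are simultaneously diagonalizable by congruence. So (6), with constant vectors $f_l$, applies to any number of such arms whose parameters are sufficiently close to common nominal values.

Very different agents can be combined if each has a rough model and measures its own position. Suppose that agent $i$ knows a locally Lipschitz matrix $N_i(q)$ with
$$\|M_i(q)^{-1}N_i(q)-I_p\|\le\rho_i<1/p\qquad\text{for all }q.$$
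The unit normals of a regular simplex satisfy $\max_k\nu_k^Tx\ge\|x\|/p$. Hence (4) and (5) hold with $f_{il}=N_i(q_i)\nu_l/2$ and $\delta_i=(1/p-\rho_i)/4$, and Theorem 3.2 applies.

## VI. Conclusions

For the non-adaptive protocols of Definition 2.1, the simplex condition decides whether Lagrangian agents with inertias in compact subsets of an open set can reach consensus on all uniformly jointly connected directed graphs. When it holds, a nonlinear PID algorithm with locally chosen gains succeeds globally. When it fails, no protocol in the class succeeds on all networks, even in a fixed small neighborhood of consensus. Some feature outside the class, such as the adaptation used in [1], [5], is then necessary.

The impossibility theorem does not cover protocols that use neighbors' velocities, separate measurements of each neighbor, absolute positions, communication, explicit time dependence or non-Lipschitz feedback. The closed eigenvalue interval with ratio exactly $(p+1)/(p-1)$ is also not decided here.
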